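# A SHORT PROOF OF YASUDA'S POLICY IMPROVEMENT THEOREM BY THE MINIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two sequences of functions arise when two stationary policies of a Markov decision process (MDP) are compared. The functions $f_1,f_2,\dots$ are the quantities tested in a policy improvement. The functions $g_1,g_2,\dots$ are the resulting changes in the gain, the bias and the rewards of higher order. The main theorem of Yasuda [11, Theorem 3] carries lexicographic non-negativity from the first sequence to the second. It concerns a denumerable Markov matrix $P$ with finite recurrent classes, and assumes that the Cesàro means of $P^tg_k$ converge to finite limits $P^*g_k$ for the orders in the conclusion.

For finitely many states such comparisons go back to Howard [7], Blackwell [2], Miller and Veinott [9] and Veinott [10]. The usual proof expands the resolvent in a Laurent series and uses its positivity; see [1] for a recent use. That proof is short, but it needs discount factors close enough to 1 for all states at once, and these need not exist on an infinite space. Cao and Zhang [3] avoid discounting by means of difference formulas, again for finitely many states.

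On a denumerable space, Yasuda constructs a potential operator $H$, represents the $g_k$ through it by induction, and examines the signs of the terms at recurrent and at transient states. The closest later work known to us is that of Dekker and Hordijk [5], [6]. They prove a positivity property on a lexicographically ordered space of Laurent series, under weighted norm conditions which ensure that the expansions exist.

The proof given here never solves for the $g_k$. On the states accessible from a given state, the first $g_k$ that does not vanish identically is superregular, and the minimum principle makes it positive at that state. No potential operator, resolvent, series expansion or induction on the order is needed. The same few lines allow the first non-zero $f_k$ to have a different order at each state. They also allow infinite recurrent classes, provided that the last function $g_n$ is integrable on each positive recurrent class.

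The separate steps are classical. Averaging over a recurrent class is the argument of [7] and [2], and occurs in [11]. The minimum principle belongs to elementary potential theory [8]. As we recall it, the argument of [5] also passes to the accessible states and selects a lowest non-vanishing order, and we claim no novelty for that device. The simplification comes from making the selection among the unknowns $g_k$, so that an inequality replaces the representation formula.

Section 2 fixes the notation. Section 3 contains the proof, and Yasuda's theorem is Theorem 2 there. Section 4 gives the application to discounted rewards when the functions involved are bounded.

## 2. Potential theory

Let $S$ be finite or denumerable, and let $P$ be a Markov matrix on $S$. Row sums less than 1 are allowed. Functions are real column vectors. Whenever we write $P^tg$, its defining sums are understood to converge absolutely. A function $g$ is *superregular* if $g\ge Pg$ and *regular* if $g=Pg$.

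We quote only the following textbook facts (Chung [4, Part I, §§6–7]). Each positive recurrent class $R$ is closed and has a unique probability row vector $\pi_R$, carried by $R$, with $\pi_RP=\pi_R$. This vector is strictly positive on $R$. The entrywise Cesàro limit $P^*$ of the powers of $P$ is

$$P^*_{ij}=\sum_R a_R(i)\,\pi_R(j), \tag{2.1}$$

where $a_R(i)$ is the probability of reaching $R$ from $i$. The letter $R$ always denotes a positive recurrent class. By Fubini's theorem,

$$\pi_R(Pg)=\pi_Rg\qquad\text{if }\ \pi_R|g|<\infty. \tag{2.2}$$

DEFINITION 1. We say that $P^*g$ is *finite-valued* if $\pi_R|g|<\infty$ for every $R$ and, for every $i\in S$,

$$\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}P^tg(i)=P^*g(i):=\sum_R a_R(i)\,\pi_Rg, \tag{2.3}$$

both sides being finite.

This spells out the convention of [11], where the one symbol $P^*g$ stands both for the Cesàro limit (in the proof of Theorem 1 there) and for the matrix product (in the proof of Theorem 3 there). The Example in Section 3 shows that the theorem is false without this identification.

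The condition holds for every $g$ if $S$ is finite. It holds for every bounded $g$ if $P^*\mathbf 1=\mathbf 1$, because the rows of the Cesàro means then converge in $\ell^1$.

## 3. Theorems

The setting is that of [11].

DEFINITION 2. Let $P,\tilde P$ be Markov matrices and let $r_k(P),r_k(\tilde P)$, $k\ge1$, be given functions. With $w_0=u_0=0$, consider the equations

$$(I-P)w_k+Pw_{k-1}=r_k(P), \tag{3.1}$$

$$(I-\tilde P)u_k+\tilde Pu_{k-1}=r_k(\tilde P), \tag{3.2}$$

and put

$$f_k=r_k(P)-(I-P)u_k-Pu_{k-1},\qquad g_k=w_k-u_k. \tag{3.3}$$

Substitution of (3.1) in (3.3) gives

$$f_k=(I-P)g_k+Pg_{k-1},\qquad g_0=0. \tag{3.4}$$

ASSUMPTION 1. Every recurrent class of $P$ is finite. There may be infinitely many such classes and infinitely many transient states.

We write $(h_1,\dots,h_n)\ge_l0$ if, at each state $i$, the numbers $h_1(i),\dots,h_n(i)$ are all zero or the first non-zero one is positive.

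THEOREM 1. *Let $P$ be any Markov matrix, let $n\ge2$, and let (3.4) hold for $1\le k\le n$. Suppose that $P^*g_1,\dots,P^*g_{n-1}$ are finite-valued and that $\pi_R|g_n|<\infty$ for every $R$. Then*

$$(f_1,\dots,f_n)\ge_l0\quad\text{implies}\quad(g_1,\dots,g_{n-1})\ge_l0 .$$

PROOF. Fix a state $i$, and let $C=\{j:\ (P^t)_{ij}>0\text{ for some }t\ge0\}$. This set is closed and contains $i$. If $g_1,\dots,g_{n-1}$ all vanish on $C$, there is nothing to prove at $i$. Otherwise let $g=g_m$ be the first of them that does not vanish identically on $C$. It suffices to show that $g(i)>0$.

By (3.4), on $C$ we have $f_k=0$ for $k<m$, and hence $g-Pg=f_m\ge0$. Iterating and then averaging, we get

$$g\ge P^tg\quad(t\ge0),\qquad g\ge P^*g\qquad\text{on }C. \tag{3.5}$$

Let $R\subset C$. By (3.4) and (2.2),

$$\pi_Rf_m=0,\qquad \pi_Rf_{m+1}=\pi_Rg .$$

The first equality forces $f_m=0$ on $R$. Thus $f_{m+1}\ge0$ on $R$, and the second equality gives $\pi_Rg\ge0$. Only classes $R\subset C$ can be reached from $C$, so (2.3) and (3.5) yield $g\ge P^*g\ge0$ on $C$.

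By the choice of $g$, there is therefore a state $j\in C$ with $g(j)>0$. Take $t$ with $(P^t)_{ij}>0$. Then $g(i)\ge P^tg(i)\ge(P^t)_{ij}\,g(j)>0$. ∎

THEOREM 2 (Yasuda [11, Theorem 3]). *Let $P$ satisfy Assumption 1, let $\{w_k\}$ satisfy (3.1), and let $f_k,g_k$ be given by (3.3). Let $n\ge4$, and suppose that $P^*g_1,\dots,P^*g_{n-1}$ are finite-valued. If*

$$(f_1,\dots,f_{n-2})=0,\qquad(f_{n-1},f_n)\ge_l0, \tag{3.6}$$

*then*

$$(g_1,\dots,g_{n-3})=0,\qquad(g_{n-2},g_{n-1})\ge_l0. \tag{3.7}$$

PROOF. Each $R$ is finite, so every function is $\pi_R$-integrable. Theorem 1 with $n-2$ in place of $n$, applied to $\{g_k\}$ and to $\{-g_k\}$, gives the first assertion. Theorem 1 with $n$ itself then gives the second. ∎

This finishes the proof of the main theorem. Corollary 1 of [11], with $P^*g_1$ finite-valued, is the case $n=2$ of Theorem 1. Theorem 4 of [11], which has a separate and longer proof there, follows by going one order higher. We state explicitly two conditions that are tacit in that proof: $P^*g_n$ is finite-valued, and the rewards agree where the policy is unchanged.

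COROLLARY 1. *In addition to the hypotheses of Theorem 2, including (3.6), let $\{u_k\}$ satisfy (3.2) and let $P^*g_n$ be finite-valued. Suppose that whenever $f_{n-1}(i)=f_n(i)=0$, the $i$-th rows of $P$ and $\tilde P$ agree and $r_{n+1}(P)(i)=r_{n+1}(\tilde P)(i)$. Then $(g_{n-2},g_{n-1},g_n)\ge_l0$. In particular, if $g_{n-2}=0$, then $(g_{n-1},g_n)\ge_l0$.*

PROOF. At such a state $i$, (3.2) and (3.3) give $f_{n+1}(i)=0$. Hence $(f_1,\dots,f_{n+1})\ge_l0$. Apply Theorem 1 with $n+1$ in place of $n$, and use (3.7). ∎

The next example shows that the equality of the two sides of (2.3) is a necessary part of the hypothesis of Theorem 2.

EXAMPLE. Let $S=\{0,1,2,\dots\}$, with $P_{00}=1$ and with $P_{i,i+1}=1/3$, $P_{i,i-1}=2/3$ for $i\ge1$. Assumption 1 holds. The function $g(i)=i+1-2^i$ satisfies

$$g(0)=Pg(0)=0,\qquad (I-P)g(i)=1/3\quad(i\ge1).$$

Put $g_{n-1}=g$ and $g_k=0$ for all other $k$, and define $f_k$ by (3.4). This is Definition 2 with $u_k=0$, $w_k=g_k$ and $r_k(P)=f_k$, and (3.6) holds.

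The matrix product $P^*g$ is zero. The sequence $P^tg$ decreases and is bounded below by the regular function $1-2^i$, so its Cesàro limit is finite too. Yet $g_{n-2}(2)=0$ and $g_{n-1}(2)=-1$, contrary to (3.7). Thus it is not enough that either side of (2.3), or even both, be finite.

REMARK. Theorem 2 places no Cesàro condition on $g_n$. Neither does the statement in [11], although formula (3.17) of that paper is derived from a lemma which assumes one. We have also not needed the entries of the kernel $H=\sum_t(P^t-P^*)$, which may be infinite under Assumption 1. For the symmetric random walk absorbed at 0, for instance, $-H_{10}$ is the mean absorption time from state 1, and this is infinite.

## 4. Policy improvements of MDP

We close with the standard passage from the $g_k$ to the rewards (compare [9] and [11, §4.4]). Let $r_P$ be the one-step reward under $P$. Take $r_2(P)=r_P$ and $r_k(P)=0$ for $k\ne2$, and similarly for $\tilde P$. With this choice the condition on $r_{n+1}$ in Corollary 1 holds automatically. For $0<\beta<1$ put

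$$v(\beta,P)=\sum_{t\ge0}\beta^tP^tr_P .$$

THEOREM 3. *Let $n\ge2$ and $P^*\mathbf 1=\mathbf 1$. Let $w_1,\dots,w_n$ and $u_1,\dots,u_n$ be bounded solutions of (3.1) and (3.2). If $(f_1,\dots,f_n)\ge_l0$, then at every state*

$$\liminf_{\beta\uparrow1}\,(1-\beta)^{3-n}\{v(\beta,P)-v(\beta,\tilde P)\}\ge0. \tag{4.1}$$

PROOF. Write $\rho=1-\beta$, so that $I-\beta P=(I-P)+\rho P$. By (3.1), $r_P$ is bounded and

$$(I-\beta P)\sum_{k=1}^n\rho^{k-2}w_k=r_P+\rho^{n-1}Pw_n .$$

On bounded functions $(I-\beta P)^{-1}$ has norm at most $1/\rho$. Hence

$$v(\beta,P)=\sum_{k=1}^{n-1}\rho^{k-2}w_k+O(\rho^{n-2}),$$

and the same holds for $\tilde P$ with $u_k$ in place of $w_k$. The expression under the limit in (4.1) is therefore $\sum_{k=1}^{n-1}\rho^{k+1-n}g_k+O(\rho)$. Since the $g_k$ are bounded and $P^*\mathbf 1=\mathbf 1$, Theorem 1 applies and gives $(g_1,\dots,g_{n-1})\ge_l0$. This proves (4.1). ∎

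Here $n=2$ corresponds to the average criterion, $n=3$ to near optimality, and $n\ge4$ to the sensitive discount criteria.

## References

[1] ALLAMIGEON, X., GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R., *Sharper bounds on the thresholds for sensitive and Blackwell optimality*, arXiv:2610.10295 (2026).

[2] BLACKWELL, D., *Discrete dynamic programming*, Ann. Math. Statist., **33** (1962), 719–726.

[3] CAO, X.-R. and ZHANG, J., *The nth-order bias optimality for multichain Markov decision processes*, IEEE Trans. Automat. Control, **53** (2008), 496–508.

[4] CHUNG, K.L., Markov Chains with Stationary Transition Probabilities, 2nd ed., Springer (1967).

[5] DEKKER, R. and HORDIJK, A., *Average, sensitive and Blackwell optimal policies in denumerable Markov decision chains with unbounded rewards*, Math. Oper. Res., **13** (1988), 395–420.

[6] DEKKER, R. and HORDIJK, A., *Denumerable semi-Markov decision chains with small interest rates*, Ann. Oper. Res., **28** (1991), 185–212.

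[7] HOWARD, R.A., Dynamic Programming and Markov Processes, John Wiley (1960).

[8] KEMENY, J.G., SNELL, J.L. and KNAPP, A.W., Denumerable Markov Chains, Van Nostrand (1966).

[9] MILLER, B.L. and VEINOTT, A.F., *Discrete dynamic programming with a small interest rate*, Ann. Math. Statist., **40** (1969), 366–370.

[10] VEINOTT, A.F., *Discrete dynamic programming with sensitive discount optimality criteria*, Ann. Math. Statist., **40** (1969), 1635–1660.

[11] YASUDA, M., *Policy improvement in Markov decision processes and Markov potential theory*, Bull. Math. Statist., **18** (1978), 55–67.
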